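# A SHORT DERIVATION OF ERICSON'S ALGORITHM FOR MINIMIZING A POSTERIOR VARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ericson [7] has derived an algorithm which finds, for every budget $C>0$, the non-negative vector $n$ minimizing $\pi(N+M)^{-1}\pi^t$ under the constraint $cn^t\le C$. Here $N=\operatorname{diag}(n)$, $\pi\ne0$, $c>0$, and $M$ is symmetric positive definite. This paper obtains his explicit solution, and his rule for passing from one interval of budgets to the next, from two elementary identities. No Kuhn-Tucker theory, duality or partitioned inverse is needed. His argument that ties are resolved in finitely many steps is shown to fail. It is replaced by Murty's least-index rule, whose finiteness follows from the second identity.

## 1. INTRODUCTION AND APPLICATIONS

All vectors below are rows, and $t$ denotes transposition. The data are a symmetric positive definite $k\times k$ matrix $M$, vectors $\pi\neq0$ and $c>0$, and a budget $C>0$. One seeks the vector $n^0$ which minimizes

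$$v(n)=\pi(N+M)^{-1}\pi^t,\qquad N=\operatorname{diag}(n),\tag{1}$$

among all $n$ with

$$n\ge0,\qquad cn^t\le C.\tag{2}$$

In Bayesian stratified sampling [6], the $n_j$ are sample sizes, the $c_j$ are unit costs, and $v$ is the posterior variance of a linear combination of stratum means.

Ericson [7] has shown that $n^0$ is piecewise linear in $C$. His main result consists of a formula for each piece and a rule for finding the next piece. These are Theorems 1 and 2 below, and Theorem 3 is his extension of the rule to ties. His proof establishes the convexity of $v$, applies the Kuhn-Tucker theorem, and compares adjacent pieces through six partitioned-matrix identities.

The closest later derivation is that of Sagnol and Pronzato [15], who build on Sagnol and Pauwels [14] and treat more general designs. They convert the design problem to least squares with a squared $\ell_1$ penalty, convert that to the lasso, and apply the lasso homotopy [5], [12], whose correctness needs its own proof. Bringmann et al. [1] and Hobson et al. [8] give such proofs, with ties allowed, by analyzing an auxiliary quadratic program at each breakpoint. For the related portfolio problem, ties are reduced in [4] to a linear complementarity problem, to which a theorem of Murty [11] is applied.

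The proof given here needs none of these intermediate problems and quotes no theorem of optimization. One identity, (8), gives optimality and uniqueness. A second, (9), compares two candidate solutions at the same value of the multiplier, rather than at the same budget. It handles entering indices, leaving indices, ties and the start of the algorithm. The ingredients are classical and are credited in Section 6. What is offered as new is the short derivation, together with the counterexample to the termination argument in Section 4.

## 2. PRELIMINARIES

Put $a_j=c_j^{1/2}$. A *pattern* is a vector $s\in\{-1,0,1\}^k$. Write $S=\{j:s_j\ne0\}$ and $W=\{j:s_j=0\}$. As subscripts these sets select subvectors and submatrices, and terms involving an empty block are zero. Given $s$ and a real number $\theta$, consider the linear equations in $\psi$ and $x$

$$\psi M+x=\theta\pi,\qquad \psi_j=s_ja_j\ \ (j\in S),\qquad x_j=0\ \ (j\in W).\tag{3}$$

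Let

$$V=M_{WW}^{-1},\qquad B=VM_{WS},\qquad R=M_{SS}-M_{SW}B,\qquad p=\pi_S-\pi_WB.$$

Reading first the columns $W$ of (3) and then the columns $S$, one finds the unique solution

$$\psi_W=\theta\pi_WV-\psi_SB^t,\qquad x_S=\theta p-\psi_SR.\tag{4}$$

Hence

$$x\psi^t=\gamma\theta-\beta,\qquad\text{where }\ \gamma=p\psi_S^t,\quad\beta=\psi_SR\psi_S^t.\tag{5}$$

The numbers $\gamma$ and $\beta$ depend only on $s$, and both vanish for $s=0$. For $s\ne0$ we have $\beta>0$, since at $\theta=0$ equations (3) and (5) give $\beta=\psi M\psi^t$.

Define the *slacks*

$$g_j=s_jx_j\quad(j\in S),\qquad g_j=a_j-|\psi_j|\quad(j\in W),\tag{6}$$

and call $s$ *feasible at* $\theta$ if no slack is negative. Whether $j$ lies in $S$ or in $W$,

$$g_j\ge0\quad\text{implies}\quad|\psi_j|\le a_j\ \text{ and }\ x_j\psi_j=a_j|x_j|.\tag{7}$$

**LEMMA 1:** Let $s$ be feasible at $\theta>0$, and put $n_j=|x_j|/a_j$. Then $n$ is the unique minimizer of (1) under (2) for the budget $C=x\psi^t$, and $v(n)=\psi\pi^t/\theta$.

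**PROOF:** By (7), $cn^t=C$. Feasibility also gives $x=\psi N$, so that $\psi(N+M)=\theta\pi$ and $v(n)=\psi\pi^t/\theta$.

Let $n'$ satisfy (2), and put $A=N'+M$ and $d=\psi(N-N')$. Then $\theta\pi=\psi A+d$, whence

$$\theta^2v(n')=\psi A\psi^t+2d\psi^t+dA^{-1}d^t=\theta^2v(n)+d\psi^t+dA^{-1}d^t.\tag{8}$$

Here $d\psi^t=C-\sum n_j'\psi_j^2\ge0$, because $\psi_j^2\le c_j$. Thus $v(n')\ge v(n)$, and equality requires $d=0$. In that case $n'_S=n_S$, which exhausts the budget, so $n'=n$. ∎

From now on, primes mark the quantities belonging to a second pattern $s'$.

**LEMMA 2:** Solve (3) for $s$ and $s'$ at the same $\theta$, and put $\Delta_j=(\psi_j-\psi_j')(x_j-x_j')$.

a) If all $\Delta_j\ge0$, then $\psi=\psi'$ and $x=x'$, so that all $\Delta_j=0$.

b) If $s_j=s'_j$, or if $g_j$ and $g_j'$ are both non-negative, then $\Delta_j\ge0$.

c) If $s_j=0$ and $s_j'=\operatorname{sgn}\psi_j\neq0$, or if this holds with the patterns interchanged, then $\Delta_j=g_jg_j'$.

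**PROOF:** By (3), $x-x'=-(\psi-\psi')M$. Therefore

$$\sum_j\Delta_j=-(\psi-\psi')M(\psi-\psi')^t,\tag{9}$$

and positive definiteness gives a). In the first case of b), one factor of $\Delta_j$ is zero. In the second, (7) gives

$$\Delta_j=(a_j|x_j|-x_j\psi_j')+(a_j|x_j'|-x_j'\psi_j)\ge0.$$

In c), the two factors of $\Delta_j$ are $-s_j'g_j$ and $-s_j'g_j'$. ∎

By (4), each $\psi_j$ is affine in $\theta$, and each slack is a continuous concave function with at most two affine pieces. There are finitely many patterns. So for any $0<\theta_0\le\infty$ there is an interval $(\theta_1,\theta_0)$ of positive numbers on which every $\psi_j$ and $g_j$, of every pattern, has constant sign (possibly zero). The words *just below* $\theta_0$ refer to such an interval. For a pattern with $\gamma>0$, the change of variable $C=\gamma\theta-\beta$ is increasing, and we use the same language for budgets.

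## 3. BASIC RESULTS

Let $G=\operatorname{diag}(1/\psi_j:j\in S)$, and let vectors be squared componentwise. The number $\rho$ below is written $\lambda_0^{1/2}(S)$ in [7].

**THEOREM 1:** Let $s$ be a pattern with $\gamma\ne0$, let $C>0$, and put $\rho=\gamma/(C+\beta)$. Suppose that

$$\lambda\equiv[\pi_WV-\rho\,\psi_SB^t]^2-\rho^2c_W\le0,\qquad \nu\equiv[\rho^{-1}p-\psi_SR]\,G\ge0.\tag{10}$$

Then the unique minimizer of (1) under (2) is given by $n_S^0=\nu$ and $n_W^0=0$.

**PROOF:** Replacing $s$ by $-s$ changes the sign of $\gamma$ and leaves $\lambda$ and $\nu$ unchanged, so we may assume $\gamma>0$. Take $\theta=1/\rho>0$. Then $x\psi^t=C$ by (5), and by (4)

$$\lambda_j=(\psi_j^2-c_j)/\theta^2\quad(j\in W),\qquad\nu_j=g_j/a_j\quad(j\in S).\tag{11}$$

Thus (10) says exactly that $s$ is feasible at $\theta$, and Lemma 1 applies. ∎

As in [7], signs are henceforth chosen so that $\gamma>0$ whenever Theorem 1 is used. The pattern $s=(1,\dots,1)$ has $\psi=a$, $p=\pi$ and $R=M$, which gives the following.

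**COROLLARY:** If $\pi>0$ and the budget $C>0$ satisfies

$$C\ge\max_j\left\{\frac{(aM)_j}{\pi_j}\right\}\pi a^t-aMa^t,$$

then

$$n_j^0=\frac1{a_j}\left[\frac{C+aMa^t}{\pi a^t}\,\pi_j-(aM)_j\right],\qquad j=1,\dots,k.$$

To *switch* an index $j$ with $g_j\le0$ is to change $s_j$ as follows:

- If $j\in S$, then $s_j$ becomes $0$.
- If $j\in W$, then $s_j$ becomes $\operatorname{sgn}\psi_j$, which is non-zero because $|\psi_j|\ge a_j$.

For $\theta=1/\rho>0$, the sign in the second case is that of component $j$ of $\pi_WV-\rho\psi_SB^t$. These are therefore the two moves of Ericson's algorithm.

**THEOREM 2:** Let $s$ have $\gamma>0$ and satisfy (10) at the budget $C_L>0$. Suppose that exactly one of the $k$ inequalities, the one with index $j$, is an equality there, and that it fails just below $C_L$. Then the pattern obtained by switching $j$ at $C_L$ gives $n^0$, through Theorem 1, on some interval $[C_L-\epsilon,C_L]$ with $\epsilon>0$.

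Ericson's assumption of non-degeneracy implies this hypothesis at every positive lower endpoint. The theorem is proved as the case $J=\{j\}$ of the next one.

## 4. DEGENERACY

**THEOREM 3:** Let $s$ have $\gamma>0$, and let $J$ be a non-empty set of indices whose slacks vanish at the budget $C_L>0$. Form $s'$ by switching all of $J$ at $C_L$.

a) One has $\gamma'>0$. At $C_L$ the two patterns have the same $\theta$, $\psi$, $x$ and slacks. In particular, a slack which is positive for $s$ at $C_L$ is positive for $s'$ just below $C_L$.

b) If $g_j<0$ just below $C_L$ for every $j\in J$, then $g_j'>0$ just below $C_L$ for some $j\in J$.

**PROOF:** At $\theta_L=(C_L+\beta)/\gamma>0$, each $j\in J$ has both $x_j=0$ and $|\psi_j|=a_j$. Hence $(\psi,x)$ solves (3) for $s'$ as well, with the same slacks. By (5), $\gamma'\theta_L=C_L+\beta'>0$. Together with continuity, this proves a).

Now take $\theta$ just below $\theta_L$. For $j\in J$, both $\psi_j$ and $\psi_j'$ keep their common sign at $\theta_L$, which is the non-zero one of $s_j,s_j'$. Thus $\Delta_j=g_jg_j'$ on $J$ by Lemma 2c, while $\Delta_j\ge0$ off $J$ by Lemma 2b. If $g_j'\le0$ throughout $J$, Lemma 2a gives $(\psi,x)=(\psi',x')$. But then each $j\in J$ has $x_j=0$ and $|\psi_j|=a_j$, contrary to $g_j<0$. ∎

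**PROOF OF THEOREM 2:** Take $J=\{j\}$. Just below $C_L$, the slack $g'_j$ is positive by b), and the other slacks of $s'$ are positive by a). Also by a), $\gamma'>0$ and $s'$ is feasible at $C_L$ itself. ∎

In view of (11), the cases $J\subseteq S$ and $J\subseteq W$ are the two parts of Theorem 3 of [7]. Two points in the printed statement need care.

First, its part (b) contains misprints. The hypothesis should be that the conditions are violated, that is, $\lambda_J>0$, as in his Theorem 2. The right side of his sign rule (51) should be $\rho\psi_J$.

Second, the conclusion concerns an interval below $C_L$, as in his proof. It need not hold for all smaller budgets. For example, let $c=(1,1)$ and $\pi=(1,4)$, and let $M$ have rows $(1,2)$ and $(2,5)$. Index 1 leaves the pattern $(1,1)$ at $C_L=5$, yet the new pattern has $\lambda_1>0$ for $0<C<1$.

In the discussion after that theorem, Ericson argues that repeated application must resolve a tie, because each application lowers the number of violated conditions. The number need not fall. Take

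$$M=\begin{bmatrix}3&2&1&-5\\2&2&1&-2\\1&1&1&1\\-5&-2&1&20\end{bmatrix},\qquad\pi=(1,3,4,15),\qquad c=(1,1,1,1).$$

The leading minors of $M$ are $3,2,1,1$. The pattern $(1,1,1,1)$ is feasible exactly for $\theta\ge1$, that is, for $C\ge1$. At $\theta=1-\epsilon$, with $\epsilon>0$ small, repeatedly switching the violated indices gives the following sequence. The slack $g_4$ stays near 1 throughout.

| Pattern | $(g_1,g_2,g_3)/\epsilon$ | Violations |
|---|---|---|
| $(1,1,1,1)$ | $(-1,-3,-4)$ | 3 |
| $(0,0,0,1)$ | $(-2,1,5)$ | 1 |
| $(1,0,0,1)$ | $(2,-1,5)$ | 1 |
| $(1,1,0,1)$ | $(3,1,4)$ | 0 |

We make no claim about switching in an arbitrary order, and prescribe the order instead. Begin with $\theta_0=\infty$ and any pattern.

*Step 1.* Work just below $\theta_0$. As long as the current pattern has a negative slack, switch the least index whose slack is negative.

*Step 2.* If the pattern is $0$, stop. Otherwise let $\theta_L$ be the least $\theta$ at which it is feasible. Record the pattern for the interval from $\theta_L$ to $\theta_0$, replace $\theta_0$ by $\theta_L$, and return to Step 1.

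**THEOREM 4:** For all data as in Section 1, including ties and zero components of $\pi$, this procedure stops after finitely many steps. The recorded patterns have $\gamma>0$. Their budget intervals cover $[0,\infty)$ and meet only at endpoints. Hence $n^0$ is given by Theorem 1 for every $C>0$, and it is continuous and piecewise linear in $C$.

**PROOF:** Step 1 may be carried out at one fixed $\theta$ just below $\theta_0$. If it never ends, the patterns run through a cycle. Let $j$ be the largest index switched in the cycle. Every switch leads to or from $0$, and $s_j$ returns to its starting value. So for some sign $\sigma$ the cycle contains a pattern $s$ at which $j$ is switched from $0$ to $\sigma$, and a pattern $s'$ at which it is switched from $\sigma$ to $0$.

For these patterns, $\Delta_j=g_jg_j'>0$ by Lemma 2c. For $i>j$ we have $s_i=s_i'$, and for $i<j$ we have $g_i,g_i'\ge0$. All other $\Delta_i$ are therefore non-negative by Lemma 2b, contradicting Lemma 2a. So Step 1 ends, with a pattern feasible just below $\theta_0$.

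Suppose this pattern is not $0$. By (5) and (7), $\gamma\theta\ge\beta>0$ wherever it is feasible. Thus $\gamma>0$. By concavity of the slacks, its feasible set is a closed interval, whose lower endpoint satisfies $0<\theta_L<\theta_0$. The pattern is infeasible below $\theta_L$ and so is never recorded again. The procedure therefore reaches the pattern $0$ and stops. It does not stop in the first round, since for $s=0$ the vector $\psi=\theta\pi M^{-1}$ is unbounded as $\theta\to\infty$.

At each junction the two adjoining patterns are feasible, by continuity. By Lemma 2a and 2b they share $\psi$ and $x$, and hence also $C$ and $n$. Thus, over the recorded intervals, $C$ is a continuous, strictly increasing, piecewise linear function of $\theta$. It is unbounded, and it vanishes at the last junction, where $x=0$. Lemma 1 completes the proof. ∎

When $\pi>0$ and there are no ties, start from $(1,\dots,1)$. By Theorem 2, the procedure then makes a single switch at each positive breakpoint and coincides with Ericson's algorithm. In the other cases it needs no perturbation of the data.

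## 5. THE MINIMUM AS A FUNCTION OF C

Write $v^*(C)=v(n^0)$. The remaining conclusions of [7] now follow, with a closed form for the additive constants that are determined there by continuity.

**THEOREM 5:** On the budget interval of each recorded pattern,

$$v^*(C)=\pi_WV\pi_W^t+\frac{\gamma^2}{C+\beta}.\tag{12}$$

On $C>0$ the function $v^*$ is strictly decreasing and convex, with continuous derivative $-\rho^2$. It tends to zero as $C\to\infty$.

**PROOF:** By (4), $\psi\pi^t=\theta\,\pi_WV\pi_W^t+\gamma$, so Lemma 1 gives (12). On each interval the derivative is $-\rho^2=-1/\theta^2$. By Theorem 4 and its proof, $v^*$ is continuous, and $-1/\theta^2$ is negative, continuous and increasing in $C$. On the unbounded interval $\psi_W$ stays bounded, so (4) forces $\pi_WV=0$ and the constant in (12) vanishes. ∎

## 6. ACKNOWLEDGMENT

Theorems 1–3 and 5 and the Corollary are, apart from small refinements, Ericson's results [7]. Much of the notation and the elimination (4) are also his.

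Lemma 1 is a direct form of the sufficiency half of the equivalence theorem for Bayesian designs; see Chaloner [2]. Equations (3) with non-negative slacks are a rescaling of the lasso optimality conditions. Lemma 2a is the familiar fact, basic to complementarity theory [3], that a positive definite matrix reverses the sign of no non-zero vector.

The least-index rule is due to Murty [11]. Examining the largest index in a cycle is a standard way of proving such rules finite; compare Rohn [13]. The rule was extended to bounded variables by Júdice and Pires [9], and principal pivoting was applied to the lasso by Kim and Park [10]. The observation that a pattern cannot recur along the path is used in [12].
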